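# The Value of Tangent Data in Data-Driven Optimal Control: Sharp Sample Complexity Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven stable manifold method learns an optimal controller from samples of an augmented system, which records Jacobian–vector products along with the vector field. This paper determines what such tangent data are worth. The plant is control-affine, has state dimension $n\ge2$, and lies in a small $C^s$ ball, $s>3$, around a smooth reference plant whose linearization is stabilizable with nonzero input matrix. The infinite-horizon cost is positive definite, and the value function need not be differentiable. The data are exact and are taken at $N$ independent uniform states, with $d$ random tangent directions at each state.

We prove that the minimax optimality gap, truncated at one and averaged over a compact sublevel set of initial states, is $N^{-\beta+o(1)}$ with $\beta=\frac{2(s-1)}{n}\left(1+\frac1\kappa\right)$. Here $\kappa=2s+n-1$ for $d=0$ and $\kappa=2s+n-3$ for $1\le d\le n$, except that $\kappa=2s+n-4$ for $d=n\le3$. Thus the first tangent direction always improves the exponent, and it is as good as the full Jacobian exactly when $n\ge4$. All these rates beat every deterministic choice of sample states. We also find the exponent for tangent data with Gaussian noise of fixed size.

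## 1 Introduction

A central question in data-driven control is how the amount and type of data limit closed-loop performance. For infinite-horizon problems, optimal trajectories lie on the stable manifold of the characteristic system of the Hamilton–Jacobi–Bellman (HJB) equation [2, 3]. This system involves the Jacobians of the unknown vector fields as well as the fields themselves.

Chen and Zhu [1] therefore augment the plant with a tangent variable and apply extended dynamic mode decomposition (EDMD) to independent, noise-free samples of the augmented system. They show that the resulting controller is nearly optimal when the dictionary is nearly Koopman invariant and the stable manifolds are smooth graphs. Their analysis leaves open how fast the optimality gap can decay, and whether the augmentation provides any information beyond that of ordinary samples.

Uniform error bounds cannot settle these questions. Any $N$ states leave a ball of radius $cN^{-1/n}$ unobserved. The Jacobian of a $C^s$ field therefore cannot be recovered uniformly to better than $N^{-(s-1)/n}$, and values alone already achieve this up to logarithms. We show that the optimality gap decays faster than the square of this error, and that its exponent does depend on the tangent data.

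### 1.1 Related Work

Finite-data bounds for EDMD with a fixed dictionary are given in [4]. Lin et al. [5] bound the loss of optimality to first order in a uniform model error, assuming $C^2$ value functions. Kunisch and Vásquez-Varas [6] construct approximate feedback laws for nonsmooth value functions when the dynamics are known.

The gap is quadratic in the estimation error for linear-quadratic problems [7], and for reinforcement learning under stability conditions [8]. Minimax results are available for value-based learning under growth and margin conditions [9], and for a parabolic equation observed in white noise [10]. We know of no earlier sharp rate for optimal control from tangent data.

Several of our tools come from statistics and numerical analysis. Koltchinskii, Sakhanenko and Cai [11] showed that estimation errors average out along integral curves. Monte Carlo correction of an approximation, and lower bounds by randomly signed bumps, go back to Bakhvalov [12]. A multilevel version for parametric integrals is in [13]. Unusually close pairs of samples are exploited in higher-order functional estimation [14]. We also use a Newton expansion in the spirit of Kergin [15], Assouad's method [16], and the shifted-trajectory argument for semiconcavity [17].

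### 1.2 Contributions

All results hold under Assumptions 1 and 2 below, and the rates require $s>3$. No invariant dictionary and no graph representation of the stable manifold is assumed.

(1) For exact independent data we find the minimax exponent of the mean optimality gap, for every $n\ge2$ and every number $0\le d\le n$ of tangent directions (Theorem 2.1). The first direction improves the exponent. Further directions have no effect on it, except for the last one in dimensions two and three.

(2) We construct a controller that attains these rates up to logarithms (Theorem 4.1). It corrects an EDMD model at scales finer than the spacing of the samples. In the two exceptional cases it extracts third derivatives from close pairs of Jacobian samples.

(3) We prove lower bounds for all causal controllers. Deterministically chosen states cannot beat $N^{-2(s-1)/n}$. Adaptively and randomly chosen states cannot beat $N^{-(2s-1)/n}$, even if all derivatives are observed (Theorem 6.1). In the plane, independent Jacobian samples attain this last rate up to logarithms.

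(4) With Gaussian noise of fixed size, the rate is $N^{-2(s-1)/(2s+n-3)}$ up to logarithms for all $1\le d\le n$ (Theorem 6.3). The exceptional cases then disappear.

The proof has three stages. First, we bound the gap by the square of the model error integrated along characteristics. Second, we build a model whose errors cancel in these integrals. Third, we hide perturbations supported in thin tubes behind a smooth Gaussian field. How well this can be done is governed by Hermite interpolation on random clusters of points, which is where the dimension threshold arises.

### 1.3 Organization

Section 2 formulates the problem and the main theorem. Section 3 estimates the optimality gap. Section 4 gives the algorithm and the upper bounds. Section 5 treats the interpolation problem, and Section 6 proves the lower bounds. The appendix establishes the basic properties of optimal trajectories.

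### 1.4 Notation

$C^s$ is the Hölder space, $D^j$ the derivative of order $j$, and $E_i$ the $i$-th unit vector. We put $L=\log N$, and $\Phi_\lambda=\lambda^{-n}\Phi(\cdot/\lambda)$ for a kernel $\Phi$. Constants $c,C>0$ may change from line to line and do not depend on $N$ or on the unknown plant. "With high probability" means with probability at least $1-N^{-k}$ for any prescribed $k$ and all large $N$. Bernstein's inequality, Dudley's bound and the Cameron–Martin theorem are used in their standard forms [18].

## 2 Preliminaries

Let $\Omega\subset\mathbb R^n$ be a bounded convex open set containing $0$, with $\bar\Omega$ in the interior of a cube $\mathcal D$. A plant $\Sigma=(f,g)$ defines the problem
$$\dot x=f(x)+g(x)u,\qquad J=\int_0^\infty \ell(x,u)\,dt,\qquad \ell=q(x)+\tfrac12|u|^2,\quad u\in\mathbb R^m .$$
We set $J=\infty$ if the trajectory leaves $\bar\Omega$. The value function is $V_\Sigma$, and the Hamiltonian is
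$$H(x,p)=p\cdot f(x)-\tfrac12|g(x)^\top p|^2+q(x).$$
The flow of the characteristic system $\dot x=\partial_pH$, $\dot p=-\partial_xH$ is denoted by $\varphi_t$.

**Assumption 1.** We have $n\ge2$. The reference plant $\Sigma_0=(f_0,g_0)$ and the known function $q$ are smooth on $\mathcal D$, with $f_0(0)=0$, $q(0)=0$ and $q(x)\ge c|x|^2$. The pair $(A,B)=(Df_0(0),g_0(0))$ is stabilizable, and $B\ne0$.

Write $V_0$ and $H_0$ for the value function and Hamiltonian of $\Sigma_0$.

**Assumption 2.** The set of initial states is $\mathcal K=\{V_0\le c_0\}$, where $0<c_0<\inf_{\partial\Omega}V_0$.

Fix $s>3$ and a sufficiently small $\eta>0$. The unknown plant belongs to
$$\mathcal P=\{\Sigma:\ f(0)=0,\ \|\Sigma-\Sigma_0\|_{C^s(\mathcal D)}\le\eta\}.$$

For each constant input $u\in\{0,E_1,\dots,E_m\}$, put $F^u=f+gu$. We observe $N$ samples
$$X_i,\quad Y_{i1},\dots,Y_{id},\quad F^u(X_i),\quad DF^u(X_i)Y_{i1},\dots,DF^u(X_i)Y_{id}.\tag{2.1}$$
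The states are uniform on $\mathcal D$, the directions are uniform on the unit sphere, and all are independent, also across inputs. The case $d=0$ gives ordinary generator data. The case $d=1$ samples the augmented field of [1] with its two inputs equal. The case $d=n$ reveals the Jacobian.

A *controller* is a measurable rule that determines $u(t)$ from the state history up to time $t$. In particular, if two plants agree on an open set containing the initial state, then the controls agree until the trajectory leaves that set. A *learner* maps the data to a controller, possibly at random. With $J_\Sigma(x)$ the closed-loop cost, define
$$R_N(d)=\inf_{\text{learners}}\ \sup_{\Sigma\in\mathcal P}\ \mathbb E\int_{\mathcal K}\min\{1,\,J_\Sigma(x)-V_\Sigma(x)\}\,dx .$$

**Theorem 2.1 (Sample complexity for exact data).** *Let Assumptions 1 and 2 hold, and let $s>3$ and $0\le d\le n$. Put*
$$\beta=\frac{2(s-1)}n\Big(1+\frac1\kappa\Big),\qquad
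\kappa=\begin{cases}2s+n-1,& d=0,\\ 2s+n-4,& d=n\in\{2,3\},\\ 2s+n-3,&\text{otherwise.}\end{cases}$$
*Then for every $\delta>0$ and all large $N$,*
$$N^{-\beta-\delta}\le R_N(d)\le C(\log N)^{\beta+2}N^{-\beta}.$$

The upper bound follows from Theorem 4.1, and the lower bound is Theorem 6.2.

## 3 Stable Manifolds under Averaged Model Errors

Let $\mathcal N$ be the set of plants with $f(0)=0$ and $\|\Sigma-\Sigma_0\|_{C^2(\bar\Omega)}\le2\eta$. Let $\mathcal K_\rho$ be the $\rho$-neighborhood of $\mathcal K$, and put
$$\mathcal Z_\rho=\{(x,p)\in\Omega\times\mathbb R^n:\ \operatorname{dist}(x,\partial\Omega)\ge\rho,\ \ \rho|p|\le|x|,\ \ |\partial_pH_0(x,p)|\ge\rho|x|\}.$$
Fix a matrix $K$ such that $A+BK$ is Hurwitz.

**Lemma 3.1.** *There is $\rho>0$ such that the following holds for all small $\eta$. If $\Sigma\in\mathcal N$ and $x\in\mathcal K_\rho$, then $V_\Sigma(x)\le C$ and an optimal control exists. Every optimal control has the form $u=-g^\top p$, where $z(t)=(x(t),p(t))$ is a characteristic satisfying*
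$$z(t)\in\mathcal Z_{2\rho},\qquad |z(t)|\le Ce^{-ct}|x| .$$

The proof is in the appendix. We call these characteristics *optimal*. They start at the points of least cost of the stable manifold over $x$, and need not be unique.

With $\eta$ small, fix $\tau>0$ so that for $\Sigma\in\mathcal N$, $z=(x,p)\in\mathcal Z_\rho$ and $0\le t\le\tau$, the characteristic $\varphi_tz$ stays over $\Omega$ and
$$|\varphi_tz|\le2|z|,\qquad |\dot x(t)-\partial_pH_0(z)|\le\tfrac12\rho|x|.\tag{3.1}$$
Thus $x(t)$ advances in a fixed direction with speed at least $\rho|x|/2$.

Let $\Sigma,\hat\Sigma\in\mathcal N$ be a plant and a model. Hats mark the objects of the model, $V=V_\Sigma$, and $e=\hat H-H$. For $0<\alpha\le1$, call the model *$(\varepsilon,\alpha)$-accurate* if
$$|\hat f-f|(x)\le\varepsilon|x|^\alpha,\qquad|\hat g-g|(x)\le\varepsilon\qquad(x\in\Omega),\tag{3.2}$$
$$\Big|\int_0^t\partial_xe(\varphi_rz)\,dr\Big|\le\varepsilon|z|^\alpha\qquad(z\in\mathcal Z_\rho,\ 0\le t\le\tau).\tag{3.3}$$
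The Jacobian errors enter only through (3.3), and may be much larger than $\varepsilon$ pointwise. In this section the model is $(\varepsilon,\alpha)$-accurate, $\varepsilon$ is small, and constants may depend on $\alpha$. We write $\varepsilon_x=\varepsilon|x|^\alpha$.

### 3.1 Comparison of characteristics

**Lemma 3.2.** *For $z\in\mathcal Z_\rho$ and $t\le\tau$ we have $|\hat\varphi_tz-\varphi_tz|\le C\varepsilon|z|^\alpha$, and (3.3) holds along $\hat\varphi$ with $C\varepsilon$ in place of $\varepsilon$. Put $\theta(z)=\int_0^\tau e(\varphi_tz)dt$ and $\hat\theta(z)=\int_0^\tau e(\hat\varphi_tz)dt$. Then for $z,z'\in\mathcal Z_{2\rho}$,*
$$|\hat\theta(z')-\theta(z)|\le C\varepsilon(|z|+|z'|)^\alpha\big(|z-z'|+\varepsilon|z'|^\alpha\big).\tag{3.4}$$

*Proof.* 1. By (3.2), $|\partial_pe|\le C\varepsilon|z|^\alpha$ and $|e|\le C\varepsilon|z|^{1+\alpha}$. Hence (3.3) holds, up to a constant, for the full gradient $\nabla e$. Gronwall's inequality bounds $\Delta(t)=\hat\varphi_tz-\varphi_tz$ as claimed. Since $\nabla e$ is uniformly Lipschitz, (3.3) transfers to $\hat\varphi$.

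2. Taylor's formula gives
$$\hat\theta(z)-\theta(z)=\int_0^\tau\big(\partial_xe(\varphi_tz)\cdot\Delta_x+\partial_pe(\varphi_tz)\cdot\Delta_p\big)dt+O(\varepsilon^2|z|^{2\alpha}).$$
The second integrand is $O(\varepsilon^2|z|^{2\alpha})$. The state equations give $|\dot\Delta_x|\le C\varepsilon|z|^\alpha$. Integration by parts with (3.3) therefore gives the same bound for the first integral.

3. We have $\nabla\theta(z)=\int_0^\tau D\varphi_t(z)^\top\nabla e(\varphi_tz)dt$, so integration by parts gives $|\nabla\theta|\le C\varepsilon|z|^\alpha$ on $\mathcal Z_\rho$. If $|z-z'|\le c|z|$ with $c$ small, the segment from $z$ to $z'$ lies in $\mathcal Z_\rho$, and we integrate this bound along it. Otherwise $|z|+|z'|\le C|z-z'|$, and we use $|\theta(z)|\le C\varepsilon|z|^{1+\alpha}$. Together with step 2 at $z'$, this proves (3.4). ∎

Let $z(t)$ and $\hat z(t)$ be optimal characteristics of the plant and the model, starting at $(x,p)$ and $(x,\hat p)$ with $x\in\mathcal K_\rho$. Put
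$$\Theta=\int_0^\infty e(z(t))\,dt,\qquad\hat\Theta=\int_0^\infty e(\hat z(t))\,dt .$$

**Lemma 3.3.** $|\hat\Theta-\Theta|\le C\varepsilon_x(|\hat p-p|+\varepsilon_x)$.

*Proof.* Let $\Delta_j=\hat z(j\tau)-z(j\tau)$. By Lemmas 3.1 and 3.2, this sequence is summable and
$$\Delta_{j+1}=\varphi_\tau(\hat z(j\tau))-\varphi_\tau(z(j\tau))+O(\varepsilon_xe^{-cj}).$$
For any fixed $j_0$, it follows that $|\Delta_j|\le C(|\hat p-p|+\varepsilon_x)$ for $j\le j_0$.

The Hamiltonian matrix $\mathrm{Ham}$ of $\Sigma_0$ at the origin is hyperbolic by Assumption 1. Given $\delta>0$, choose $\eta$ small and $j_0$ large so that $D\varphi_\tau$ is within $\delta$ of $e^{\tau\mathrm{Ham}}$ on a ball containing both characteristics after time $j_0\tau$. In adapted norms there is $\vartheta<1$ such that, for $j\ge j_0$, the stable and unstable components satisfy
$$|\Delta^-_{j+1}|\le\vartheta|\Delta^-_j|+C\delta|\Delta_j|+C\varepsilon_xe^{-cj},\qquad
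|\Delta^+_{j}|\le\vartheta|\Delta^+_{j+1}|+C\delta|\Delta_j|+C\varepsilon_xe^{-cj}.$$
Summing, with $\delta$ small, gives $\sum_{j\ge0}|\Delta_j|\le C(|\hat p-p|+\varepsilon_x)$. Now sum (3.4) over $j$. ∎

### 3.2 Estimate for the optimality gap

Let $(\hat x(t),\hat u(t))$ be the optimal pair of the model belonging to $\hat z(t)$. The *tracking controller* applies
$$u(t)=\hat u(t)+K\big(y(t)-\hat x(t)\big),\tag{3.5}$$
where $y(t)$ is the state of the plant.

**Lemma 3.4.** *Start the plant at $x+v$, with $|v|$ small. Under (3.5) its trajectory stays in $\Omega$, tends to $0$ exponentially, and has cost*
$$\hat V(x)+\hat p\cdot v-\hat\Theta+O(|v|^2+\varepsilon_x^2).$$

*Proof.* The difference $\xi=y-\hat x$ satisfies
$$\dot\xi=\big(A+BK+O(\eta+e^{-ct})\big)\xi+O(|\xi|^2)+O(\varepsilon_xe^{-ct}).$$
Hence $|\xi|+|\dot\xi|\le C(|v|+\varepsilon_x)e^{-ct}$, which proves the first two claims. Completing the square gives
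$$\ell(y,u)+\hat p(t)\cdot\dot y=H(y,\hat p(t))+\tfrac12|u+g(y)^\top\hat p(t)|^2 .$$
The last term is $O(|\xi|^2+\varepsilon^2|\hat p(t)|^2)$. Subtract the identity $\ell(\hat x,\hat u)+\hat p(t)\cdot\dot{\hat x}=\hat H(\hat z)$, expand $H$ in $\xi$, and integrate $\hat p(t)\cdot\dot\xi$ by parts. The cost equals
$$\hat V(x)+\hat p\cdot v-\int_0^\infty\big(e(\hat z)+\partial_xe(\hat z)\cdot\xi\big)dt+O(|v|^2+\varepsilon_x^2).$$
Integrate $\partial_xe(\hat z)\cdot\xi$ by parts on each interval $[j\tau,(j+1)\tau]$, using Lemma 3.2. Its total contribution is $O(\varepsilon_x(|v|+\varepsilon_x))$. ∎

**Theorem 3.1.** *For any measurable choice of optimal characteristics of the model, the controller (3.5) satisfies*
$$\int_{\mathcal K}(J_\Sigma-V_\Sigma)\,dx\le C\varepsilon^2 .$$

*Proof.* 1. The proof of Lemma 3.4 also applies with the two plants exchanged, and with $\hat\Sigma=\Sigma$. This gives
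$$\hat V(x)\le V(x)+\Theta+C\varepsilon_x^2,\qquad V(x+v)\le V(x)+p\cdot v+C|v|^2.\tag{3.6}$$
Take any small $\varepsilon'\ge\varepsilon_x$. By Lemma 3.3 and (3.6), the cost in Lemma 3.4 is at most
$$V(x)+\hat p\cdot v+C_1\varepsilon'|\hat p-p|+C(|v|^2+\varepsilon'^2).\tag{3.7}$$

2. Put $r=2\sqrt n\,C_1\varepsilon'$, and choose $v=\pm rE_i$ with $(\hat p-p)\cdot v\le-2C_1\varepsilon'|\hat p-p|$. Bound $V(x+v)$ by (3.7), bound $V(x-v)$ by (3.6), and add. We obtain
$$C_1\varepsilon'|\hat p-p|\le\sum_{i=1}^n\big[2V(x)-V(x+rE_i)-V(x-rE_i)+Cr^2\big].\tag{3.8}$$
Here we used that every bracket is nonnegative on $\mathcal K_\rho$, by (3.6).

3. Take $\varepsilon'=C\varepsilon$, independent of $x$. Integrate (3.8) against a fixed smooth cutoff $\chi\ge\mathbf 1_{\mathcal K}$ supported in $\mathcal K_{\rho/2}$. Moving the second differences onto $\chi$ bounds the right side by $Cr^2$. Now use (3.7) with $v=0$. ∎

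**Remark 3.1.** Suppose that $V$ is $C^{1,1}$ near one of its sublevel sets contained in $\mathcal K$. Then the static feedback $\hat u(x)=-\hat g(x)^\top\hat p(x)$ can be used there, with constants depending on the $C^{1,1}$ norm. Indeed, (3.8) with $\varepsilon'=\varepsilon_x$ gives $|\hat u-u^*|\le C\varepsilon|x|^\alpha$, where $u^*=-g^\top\nabla V$. The model is also $(C\eta',1)$-accurate for $\eta'=\|\hat\Sigma-\Sigma\|_{C^1}$, so $|\hat u-u^*|\le C\eta'|x|$ when $\eta'$ is small. Along every Filippov solution, $\dot V=-\ell+\frac12|u-u^*|^2$. This gives exponential stability and a gap $O(\varepsilon^2)$ at every initial state of that set.

## 4 Corrected EDMD for the Augmented Control System

### 4.1 Algorithm

We treat each scalar component $F$ of each field $F^u$ separately. Multiply $F$ by a known smooth cutoff that equals one near $\bar\Omega$ and vanishes near $\partial\mathcal D$. The data of the product can be computed from (2.1), so we may assume that $F\in C^s(\mathbb R^n)$ is supported inside $\mathcal D$. Split the samples into three groups of size $N'=\lfloor N/3\rfloor$. With $C_0$ large, choose
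$$h\asymp(C_0L/N)^{1/n},\qquad w\asymp h^{1+1/\kappa}\ \text{ dyadic},\qquad\varepsilon=w^{s-1}.$$

*Step 1 (Pilot model).* Partition $\mathcal D$ into cubes of side $h$. On each cube, fit a polynomial of degree $\lceil s\rceil-1$ to the values in the first group by least squares. This computes the coordinate rows of generator EDMD for a piecewise polynomial dictionary. Let $P_y$ be the polynomial of the cube containing $y$.

By Bernstein's inequality, with high probability all the empirical Gram matrices are within a factor two of their means. Comparison with Taylor polynomials then gives
$$|D^j(F-P_y)(y')|\le Ch^{s-j}\qquad(|y'-y|\le h,\ 0\le j\le3).\tag{4.1}$$

*Step 2 (Frequency blocks).* Let $\Phi$ be a real even Schwartz kernel whose Fourier transform $\mathcal F\Phi$ is compactly supported and equals one near $0$. Put $\Psi=\Phi-\Phi_2$. With $\lambda$ running over dyadic scales,
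$$\Phi_w*F=\Phi*F+\sum_{w\le\lambda<1}\Psi_\lambda*F,\qquad\|\Phi_w*F-F\|_{C^j}\le Cw^{s-j}\quad(j\le2).\tag{4.2}$$
We use three kinds of measurement, of orders $k=0,1,3$.

| $k$ | $T_\lambda F(y,v)$ | law of $v$ | symbol $\mathfrak m(t)$ |
|---|---|---|---|
| 0 | $F(y)$ | not used | $1$ |
| 1 | $\lambda\nabla F(y)\cdot v$ | uniform on the unit sphere | $it$ |
| 3 | $F(y+\lambda v)-F(y)-\frac\lambda2\big(\nabla F(y)+\nabla F(y+\lambda v)\big)\cdot v$ | uniform in the unit ball | $e^{it}-1-\frac{it}2(1+e^{it})$ |

The last one is the defect of the trapezoidal rule, so it is bounded by $C\lambda^3\sup|D^3F|$ on the segment. In each case $T_\lambda$ is the Fourier multiplier $\mathfrak m(\lambda\xi\cdot v)$. Define
$$\mathcal F\Xi(\xi,v)=\mathcal F\Psi(\xi)\,\frac{\overline{\mathfrak m(\xi\cdot v)}}{\mathbb E_v|\mathfrak m(\xi\cdot v)|^2}.$$
The denominator is smooth and positive on the support of $\mathcal F\Psi$. Thus $\Xi(\cdot,v)$ is a real Schwartz function, uniformly in $v$, and
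$$\Psi_\lambda*F(x)=\int\mathbb E_v\big[\Xi_\lambda(x-y,v)\,T_\lambda F(y,v)\big]\,dy.\tag{4.3}$$

The block $\Phi*F$ has the same form with $\lambda=1$, $k=0$ and $\Xi=\Phi$. For the other blocks, take $k=0$ if $d=0$ and $k=1$ if $d\ge1$. The one exception is that we take $k=3$ when $d=n\le3$ and $\lambda\le h$.

*Step 3 (Residual correction).* Write $T_\lambda F(y,v)=T_\lambda P_y(y,v)+\varrho(y,v)$. By (4.1),
$$|\varrho|\le Ca_\lambda,\qquad a_\lambda=\lambda^kh^{s-k},$$
and $\varrho$ vanishes near $\partial\mathcal D$. In (4.3), integrate the known pilot term exactly. For $k\le1$, estimate the residual term from the second group by
$$\frac{|\mathcal D|}{N'}\sum_i\Xi_\lambda(x-X_i,Y_{i1})\,\varrho(X_i,Y_{i1}).$$
For $k=3$, use the close pairs between the second group $(X_i)$ and the third group $(X'_j)$:
$$\frac{|\mathcal D|^2}{N'^2\,|B(0,\lambda)|}\sum_{|X'_j-X_i|\le\lambda}\Xi_\lambda(x-X_i,v_{ij})\,\varrho(X_i,v_{ij}),\qquad v_{ij}=\frac{X_j'-X_i}\lambda .$$
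Both estimates are unbiased given the pilot. Let $\hat F$ be the sum of the estimated blocks.

*Step 4 (Controller).* Set $\hat f=\hat F^0-\hat F^0(0)$ and $\hat g_j=\hat F^{E_j}-\hat F^0$, and apply (3.5). If this control is undefined, apply $u=0$.

### 4.2 Error bounds

Put $N_\lambda=N$ if $k\le1$, and $N_\lambda=N^2\lambda^n/L$ if $k=3$. In both cases $N_\lambda\le CN$. Let $\Delta_\lambda$ be the estimation error of block $\lambda$.

**Lemma 4.1.** *Let $\mathcal L$ be a fixed linear functional with $|\mathcal L\,\Xi_\lambda(\cdot-y,v)|\le G(y)$, where $G(y')\le CG(y)$ for $|y-y'|\le\lambda$. With high probability,*
$$|\mathcal L\Delta_\lambda|\le Ca_\lambda\Big(\sqrt{\|G\|_1\|G\|_\infty L/N_\lambda}+\|G\|_\infty L/N_\lambda\Big).$$

*Proof.* Condition on a pilot satisfying (4.1). For $k\le1$ the claim is Bernstein's inequality.

Let $k=3$. With high probability, every ball of radius $\lambda\le h$ contains at most $CL$ of the points $X'_j$, and
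$$\frac1{N'}\sum_jG(X_j')\le C(\|G\|_1+\|G\|_\infty L/N).$$
Given such a third group, the estimate is an average of independent terms $G_1(X_i)$, where
$$\|G_1\|_\infty\le Ca_\lambda\|G\|_\infty N/N_\lambda,\qquad\|G_1\|_1\le Ca_\lambda(\|G\|_1+\|G\|_\infty L/N).$$
Bernstein's inequality gives the stated bound for its deviation from its conditional mean. That mean is an average of independent terms bounded by $Ca_\lambda G(X'_j)$, and we apply the inequality once more. ∎

**Theorem 4.1 (Upper bound).** *Under the hypotheses of Theorem 2.1, the following holds with high probability, uniformly in $\Sigma\in\mathcal P$. The controller of Step 4 drives every $x\in\mathcal K$ exponentially to $0$, and*
$$\int_{\mathcal K}(J_\Sigma-V_\Sigma)\,dx\le CL^2(L/N)^\beta .$$

*Proof.* Since $\varepsilon^2\asymp(L/N)^\beta$, by Theorem 3.1 it suffices to show that $\hat\Sigma$ lies in $\mathcal N$ and is $(CL\varepsilon,\alpha)$-accurate for a fixed $\alpha>0$.

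1. Put $b_\lambda=L/(N_\lambda\lambda^{n-1})$ and $\varepsilon_\lambda=a_\lambda\lambda^{-1}\sqrt{b_\lambda}$. Substitution gives
$$\varepsilon_\lambda\le Ch^{s-1/2}(h/\lambda)^{\mu_k/2},\qquad\mu_0=n+1,\quad\mu_1=n-1,\quad\mu_3=2n-5.$$
If $k$ is the order used at scale $w$ and $\mu=\max(\mu_k,0)$, then $\kappa=2s-2+\mu$. Hence $\varepsilon\asymp h^{s-1/2}(h/w)^{\mu/2}$. Also $b_\lambda\le Ch^{1-(n-1)/\kappa}$ for $k\le1$, and $b_\lambda\le Ch^{1-(2n-1)/\kappa}$ for $k=3$. Both exponents are positive because $s>3$. Considering $\lambda\le h$ and $\lambda>h$ separately, we obtain at every scale
$$\varepsilon_\lambda\le C\varepsilon,\qquad\varepsilon_\lambda\big(\sqrt\lambda+\sqrt{b_\lambda}\big)\le C\varepsilon N^{-c}.\tag{4.4}$$

2. Let $\Upsilon(x)=(1+|x|)^{-n-1}$. Lemma 4.1 with $G=C\lambda^{-j}\Upsilon_\lambda(x-\cdot)$ gives
$$|D^j\Delta_\lambda(x)|\le C\lambda^{-j}\varepsilon_\lambda\big(\sqrt\lambda+\sqrt{b_\lambda}\big)\qquad(j\le2).$$
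This holds simultaneously for all $x\in\Omega$ by a union bound over a net of polynomial size, since the Lipschitz constants are polynomial in $N$. There are $O(L)$ scales, so (4.2) and (4.4) yield
$$\|\hat\Sigma-\Sigma\|_{C^0(\bar\Omega)}\le C\varepsilon N^{-c},\qquad\|\hat\Sigma-\Sigma\|_{C^2(\bar\Omega)}\le Cw^{s-3}.\tag{4.5}$$
In particular, $\hat\Sigma\in\mathcal N$ for large $N$.

3. With $u=-g^\top p$,
$$\partial_{x_l}e=p\cdot\big(\partial_l(\hat f-f)+\partial_l(\hat g-g)u\big)+O(|\hat g-g||p|^2).$$
Up to the last term, the integral in (3.3) therefore consists of integrals of first derivatives of $\hat F-F$ along $x(t)$. Their weights are $O(|x|)$. The curve and the weights are determined by $z$ and the true plant, and do not depend on the data.

For these functionals take
$$G(y)=C|x|\lambda^{-1}\int_0^\tau\Upsilon_\lambda(x(t)-y)\,dt.$$
Then $\|G\|_1\le C|x|/\lambda$, and (3.1) gives $\|G\|_\infty\le C\lambda^{-n}$. So block $\lambda$ contributes at most $C\varepsilon_\lambda(|x|^{1/2}+\sqrt{b_\lambda})$. A net makes this uniform in $(z,t)$. The bias in (4.2) contributes $C\varepsilon|x|$. Thus the integral in (3.3) is at most $CL\varepsilon(|x|^{1/2}+N^{-c})$.

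4. By (4.5), that integral and $|\hat f-f|(x)$ are also at most $C|x|$. Since $\varepsilon\ge N^{-C}$, there is a fixed $\alpha\in(0,\frac12]$ with
$$\min\{\varepsilon N^{-c},|x|\}\le(\varepsilon N^{-c})^{1-\alpha}|x|^\alpha\le\varepsilon|x|^\alpha .$$
This proves (3.2) and (3.3) with $CL\varepsilon$ in place of $\varepsilon$. ∎

## 5 Hermite Interpolation at Random Nodes

Let $x_0,\dots,x_M\in\mathbb R^n$ be distinct nodes with mutual distances $r_{ij}\le R$. Each node carries $d$ independent uniform directions. The *data* of a function are its values and its derivatives in these directions at the nodes. For a polynomial, $\|P\|$ is the supremum over the unit neighborhood of the nodes. Constants in this section may depend on $M$ and $R$.

For $0<\lambda\le1$, call a smooth function $S$ *tame* if $|D^jS|\le C_j\lambda^{-j}$ on $\mathbb R^n$ for all $j\ge0$. For fixed constants $C_j$, let $\Lambda$ be the least number such that every tame function has the same data as some polynomial of degree at most $2M+1$ and norm at most $\Lambda$. It is invariant under translation and relabeling of the nodes.

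**Theorem 5.1.** *Let $n\ge2$ and $(n,d)\ne(2,2)$. Put $\nu=0$ if $d=0$, $\nu=3$ if $n=d=3$, and $\nu=2$ otherwise. For every $\delta>0$,*
$$\int\mathbb E\,\Lambda^2\,dx_1\cdots dx_M\le C_\delta\,\lambda^{-\nu-\delta},$$
*where $x_0$ is fixed and the expectation is over the directions.*

*Proof.* Call a function $\mathcal W\ge0$ of the nodes and directions, independent of $\lambda$, *almost integrable* if $\mathcal W^\vartheta$ is integrable for every $0<\vartheta<1$. We show that
$$\Lambda\le C\lambda^{-2M-1},\qquad\Lambda^2\le C\lambda^{-\nu}\mathcal W\tag{5.1}$$
for some almost integrable $\mathcal W$. A geometric mean of the two bounds, with weight $\vartheta$ close to one on the second, then proves the theorem. The case $M=0$ is immediate, so let $M\ge1$. Put
$$\bar r_{ij}=\max(r_{ij},\lambda),\qquad Q_i=\prod_{j\ne i}\bar r_{ij}^{\,-1}.$$
Every positive power of $Q_i$ up to the $n$-th is bounded by an almost integrable function.

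1. *Newton expansion.* Use a partition of unity at scale $\lambda$, and discard the pieces whose support contains no node. A bounded number of pieces remain, so we may assume that $S$ is supported in $B(x_i,\lambda)$ for some $i$.

The affine function
$$\ell_{ij}(x)=1-\langle x_j-x_i,x-x_i\rangle/r_{ij}^2$$
equals one at $x_i$, vanishes at $x_j$, and has norm at most $C/r_{ij}$. If $r_{ij}\ge2\lambda$, then $S/\ell_{ij}$ is tame. Factor out all these $\ell_{ij}$. At each remaining node $x_j$ in turn, apply the identity
$$S(x)=S(x_j)+\sum_{l=1}^n\frac{(x-x_j)_l}\lambda\,S_l(x),\qquad S_l(x)=\lambda\int_0^1\partial_lS(x_j+t(x-x_j))\,dt,$$
whose coefficients $S_l$ are again tame. The result is a finite expansion
$$S=P+\sum_aS_a\prod_{j=0}^M\ell_{a}^{\,j},\qquad\deg P\le M,\quad\|P\|\le CQ_i,\quad|S_a|\le CQ_i/\lambda,\tag{5.2}$$
where each $\ell_a^{\,j}$ is affine, has unit gradient, and vanishes at $x_j$. So $P$ matches the values of $S$.

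If every node is listed twice, the same procedure gives a polynomial that matches values and gradients and has norm at most
$$CQ_i^2/\lambda.\tag{5.3}$$
This proves the first bound in (5.1). The second follows from (5.2) when $d=0$, and from (5.3) when $d\ge1$ and $n\ge4$.

2. *Correction of the tangent data.* By (5.2),
$$|\nabla(S-P)(x_l)|\le C\lambda^{-1}Q_i\prod_{j\ne l}r_{jl}.$$
Consider polynomials that vanish at $x_l$, have there the tangent data of a prescribed unit gradient, and have zero data at all other nodes. Let $A_l/\prod_{j\ne l}r_{jl}$ be the least norm that suffices for every such gradient. Adding multiples of these polynomials to $P$ matches all the data of $S$, with norm at most
$$C\lambda^{-1}Q_i\Big(1+\sum_lA_l\Big).\tag{5.4}$$

Suppose $1\le d<n$. Adding directions only increases $\Lambda$, so we may take $d=n-1$. Let $n_j$ be a unit normal to the directions at $x_j$. Up to sign, these normals are independent and uniform. For a unit gradient $v$, a multiple of $\langle v,x-x_l\rangle\prod_{j\ne l}\langle n_j,x-x_j\rangle$ gives
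$$A_l\le C\Pi_l,\qquad\Pi_l=\prod_{j\ne l}\frac{r_{jl}}{|\langle n_j,x_l-x_j\rangle|}.\tag{5.5}$$
For $\vartheta<1$, the mean $\mathbb E\,\Pi_l^\vartheta$ is finite and independent of the nodes. Multiplying (5.3) by (5.4) gives
$$\Lambda^2\le C\lambda^{-2}\sum_{i,l}Q_i^3\,\Pi_l.$$
This settles $n=3$ with $d\in\{1,2\}$.

3. *The case $n=2$, $d=1$.* We need a second bound for $A_l$. List the nodes other than $x_l$ as $z_1,\dots,z_M$, by increasing distance from $x_i$. Consider the lines $x_lz_1,\ z_1z_2,\dots,\ z_{M-1}z_M$, and the line through $z_M$ perpendicular to $z_M-x_l$. Multiply affine functions with unit gradient that vanish on these lines.

The product vanishes at $x_l$, and to second order at every $z_k$. Its derivative in the direction attached to $x_l$ has modulus
$$\psi_l\,|z_M-x_l|\prod_{k=2}^M\operatorname{dist}(x_l,\text{line }z_{k-1}z_k),$$
where $\psi_l$ is the sine of the angle between that direction and $z_1-x_l$.

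Put $\delta_k=\operatorname{dist}(z_k,\text{line }x_lz_{k-1})$. Computing the area of the triangle $x_lz_{k-1}z_k$ in two ways, and using $|z_k-z_{k-1}|\le2|z_k-x_i|$, we find
$$\operatorname{dist}(x_l,\text{line }z_{k-1}z_k)\ge\frac{|z_{k-1}-x_l|\,\delta_k}{2|z_k-x_i|}.$$
Hence $A_l\le C\psi_l^{-1}\prod_{k\ge2}|z_k-x_i|/\delta_k$. Multiplying by (5.5) gives
$$Q_i^2A_l^2\le\frac{C\,\Pi_l}{\psi_l\,|z_1-x_l|^{2}}\prod_{k=2}^M\frac1{|z_k-x_i|\,\delta_k},$$
where we used that one of $z_1$ and $x_l$ is $x_i$.

For each ordering of the nodes, the right side is almost integrable. To see this, raise it to the power $\vartheta$ and first average over the directions, noting that $\Pi_l$ and $\psi_l$ are independent. Then fix $x_i$ and integrate over $z_M,\dots,z_2$ in this order. Each integral is uniformly bounded, because $|z_k-x_i|$ dominates the coordinate of $z_k-x_i$ along the line $x_lz_{k-1}$, while $\delta_k$ is the coordinate across it. Finally, $|z_1-x_l|^{-2\vartheta}$ is integrable in the plane. By (5.4), this proves (5.1).

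4. *The case $n=d=3$: reduction to values.* Let $\Gamma\ge1$ be the analogue of $\Lambda$ for values only, for polynomials of degree at most $M$, and for functions with $|D^jS|\le\lambda^{-j}$ for $j\le M+1$. We claim that
$$\Lambda\le C\Gamma^2/\lambda.\tag{5.6}$$

Interpolation with least Hilbert norm is a linear operator $T_0$ of norm at most $C\Gamma$ on these functions. Put
$$TS=S(x_0)+T_0(S-S(x_0))=\sum_jS(x_j)P_j.$$
Then $P_j(x_k)=\mathbf 1_{j=k}$ and $\sum_jP_j=1$. With $\mathcal B(x',x'')=\int_0^1\nabla S(x'+t(x''-x'))\,dt$, define
$$I(x)=TS(x)+\sum_{j,k}P_j(x)P_k(x)\,(x-x_j)\cdot\mathcal B(x_j,x_k).$$
Clearly $I(x_i)=S(x_i)$. Since $(x_i-x_j)\cdot\mathcal B(x_j,x_i)=S(x_i)-S(x_j)$, we also have
$$\nabla I(x_i)=\nabla S(x_i)+S(x_i)\sum_j\nabla P_j(x_i)=\nabla S(x_i).$$

Each component of $\lambda\mathcal B$ is tame on $\mathbb R^{2n}$. Localize it at scale $\lambda$ near the pairs of nodes and expand in Fourier series. On pairs of nodes it then equals $\sum_ac_aS'_a(x')S''_a(x'')$, where $\sum|c_a|\le C$ and the factors satisfy the bounds in the definition of $\Gamma$. Place the origin at $x_0$ and let $\pi$ be the corresponding coordinate function. Each term contributes
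$$\lambda^{-1}c_a\,\big(\pi\,TS'_a-T(\pi S'_a)\big)\,TS''_a$$
to $I$. This has norm at most $C|c_a|\Gamma^2/\lambda$, which proves (5.6).

5. *The case $n=d=3$: the fourth power of $\Gamma$.* Let $\mathsf L_i$ be the least norm of a polynomial of degree at most $M$ that equals one at $x_i$ and zero at the other nodes. A localized piece from step 1 can be interpolated either by (5.2) or by these Lagrange polynomials. The numbers $Q_i$ are comparable for all nodes in its support. Therefore
$$\Gamma\le C\sum_i\min(Q_i,\mathsf L_i),\qquad\Gamma^4\le C\sum_iQ_i\mathsf L_i^3.$$

Fix $i$. Order the other nodes by their distances $r_1\le\dots\le r_M$ from $x_i$, write $\bar r_j=\max(r_j,\lambda)$, and group them into pairs $(1,2),(3,4),\dots$. Let $\phi_j$ be the sine of the angle that the pair $(j,j+1)$ subtends at $x_i$.

The line through this pair is at distance at least $r_j\phi_j/2$ from $x_i$. So there is an affine function of norm at most $C/(r_j\phi_j)$ that equals one at $x_i$ and vanishes on the pair. A product of two functions from step 1 does the same with norm at most $C/(r_jr_{j+1})$. Using the better of the two, the pair contributes to $Q_i\mathsf L_i^3$ at most
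$$\frac C{\bar r_j\bar r_{j+1}}\cdot\frac1{(r_j\phi_j)^2}\cdot\frac1{r_jr_{j+1}}\le\frac C{r_j^3r_{j+1}^3\phi_j^2}\cdot\frac{\bar r_{j+1}}{\bar r_j}.$$
An unpaired last node contributes $Cr_M^{-3}/\bar r_M$. Since the $\bar r_j$ increase, the factors containing them telescope to at most $C/\lambda$. Thus
$$Q_i\mathsf L_i^3\le C\lambda^{-1}\prod_jr_j^{-3}\prod_{\text{pairs}}\phi_j^{-2}.$$
The two products together are almost integrable in three dimensions. With (5.6), this proves (5.1) for $\nu=3$. ∎

## 6 Lower Bounds for Data-Driven Optimal Control

### 6.1 Reduction to estimation in a flow box

Near $0$, the function $V_0$ is smooth and the graph of $\nabla V_0$ is the local stable manifold. The optimal field $b=f_0+g_0u_0$, where $u_0=-g_0^\top\nabla V_0$, has a Hurwitz linearization [2].

Some column of $g_0$, say the first column $\mathbf g$, is nonzero at $0$. Since $n\ge2$ and $Db(0)$ is invertible, there are points $x_*$ arbitrarily close to $0$ at which $b$ and $\mathbf g$ are linearly independent. Take coordinates $(\xi,\zeta)\in\mathbb R\times\mathbb R^{n-1}$ centered at such a point. Here $\zeta$ parametrizes the level set of $V_0$ through $x_*$, and $\xi$ is the time along $b$ from that level set. We can choose $\zeta_1$ and $r>0$ so that $\mathbf g\cdot\nabla\zeta_1\ge c$ on the box
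$$\{|\xi|\le3r,\ |\zeta|_\infty\le3r\}\subset\mathcal K.$$
Each trajectory of $b$ crosses the box at most once, because $V_0$ strictly decreases along it.

For a scalar function $F$ supported in the half $\xi>0$ of the box, put
$$\Sigma_F=(f_0+F\mathbf v,\ g_0),\qquad\mathbf v=\nabla V_0/|\nabla V_0|^2 .$$
Let $\mathcal RF(x)$ be the time integral of $F$ along the forward trajectory of $b$ from $x$. In the half $\xi<0$ of the box, $\mathcal RF=\int_0^{3r}F(\xi',\zeta)\,d\xi'$.

**Lemma 6.1.** *Let $x_*$ be close enough to $0$ and let $\|F\|_{C^2}$ be small. Then $V_{\Sigma_F}$ is a $C^2$ solution of its HJB equation near the box, and there*
$$\nabla V_{\Sigma_F}=\nabla V_0+\nabla\mathcal RF+O(\|F\|_{C^1}\|F\|_{C^2}).$$

*Proof.* Fix a small ball about $0$. Let $\mathcal O$ be a sublevel set of $V_0$ that misses the box, and let $T$ be a time by which $b$ has carried the ball into $\mathcal O$. Transport the graph of $\nabla V_0$ over the ball forward for time $T$ by the characteristic flow of $\Sigma_0$, and then backward for time $T$ by that of $\Sigma_F$.

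The result is a Lagrangian submanifold of the zero level of the Hamiltonian of $\Sigma_F$. Its parametrization differs from the original one by $O(\|F\|_{C^{j+1}})$ in $C^j$ for $j=0,1$, and agrees with it over $\mathcal O$. Over the ball of half the radius it is therefore the graph of $\nabla(V_0+W)$, where
$$W=0\ \text{ on }\mathcal O,\qquad\|W\|_{C^j}\le C\|F\|_{C^j}\quad(j=1,2).$$

By (A.1), a trajectory that leaves this smaller ball costs at least a fixed amount. The verification argument thus gives $V_{\Sigma_F}=V_0+W$ on a neighborhood of $0$ that depends only on $\Sigma_0$ and the ball. We place the box in this neighborhood.

The HJB equation reads $b\cdot\nabla W+F+F_1=0$, where $F_1=F\,\mathbf v\cdot\nabla W-\frac12|g_0^\top\nabla W|^2$. Hence $W=\mathcal R(F+F_1)$, with integration over $[0,T]$ only. Finally, $\|F_1\|_{C^1}\le C\|F\|_{C^1}\|F\|_{C^2}$. ∎

Let $w=w_N\to0$ with $r/w$ an integer, and let $0<\gamma=\gamma_N\le w$. Tile $[-r,r]^{n-1}$ by cubes of side $w$ with centers $\zeta^j$. Each cube defines a *tube* along the flow. Put
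$$U_j=\{-3r<\xi<0,\ |\zeta-\zeta^j|_\infty<w/4\},\qquad U_j'=\{-2r<\xi<-r,\ |\zeta-\zeta^j|_\infty<w/8\}.$$
The sets $U'_j$ are disjoint and have comparable volumes, with total volume at least $c$.

Call a family of perturbations $F$ *regular with slopes $\theta_j$* if $\Sigma_F\in\mathcal P$ and, uniformly as $N\to\infty$,
$$\|F\|_{C^2}=o(1),\quad\|F\|_{C^1}=o(w),\quad\|F\|_{C^1}\|F\|_{C^2}=o(\gamma),\quad\nabla\mathcal RF=\theta_j\nabla\zeta_1+o(\gamma)\ \text{ on }U_j.$$

**Lemma 6.2.** *A controller and a point $x\in U'_j$ determine a number $\hat\theta_j(x)$ with the following property. For large $N$ and every regular $F$ with $|\hat\theta_j(x)-\theta_j|\ge\gamma$, we have $J_{\Sigma_F}(x)-V_{\Sigma_F}(x)\ge c\gamma^2$.*

*Proof.* Let $T$ be the smaller of $r/2$ and the exit time from $U_j$. All the plants agree on $U_j$, so $T$ and the closed loop on $[0,T]$ do not depend on $F$. Put $u_F=-g_0^\top\nabla V_{\Sigma_F}$. Dynamic programming gives
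$$J_{\Sigma_F}(x)-V_{\Sigma_F}(x)\ge\frac12\int_0^T|u-u_F(x(t))|^2dt.$$

In $U_j$ we have $\dot\xi=1+O(|u-u_0|)$ and $\dot\zeta=O(|u-u_0|)$. So $T<r/2$ forces $\int_0^T|u-u_0|\,dt\ge cw$. Since $u_F-u_0=o(w)$, the gap is then at least $cw^2$, and we may put $\hat\theta_j(x)=0$.

If $T=r/2$, put
$$\hat\theta_j(x)=-\int_0^T(u-u_0)_1\,dt\Big/\int_0^T\mathbf g\cdot\nabla\zeta_1\,dt .$$
By Lemma 6.1, $\big|\int_0^T(u-u_F)_1\,dt\big|\ge c|\hat\theta_j(x)-\theta_j|-o(\gamma)$. The Cauchy–Schwarz inequality finishes the proof. ∎

Every learner thus supplies estimates of the slopes. To bound the risk below by $c\gamma^2$, it suffices to find a prior under which, with probability at least $c$ and on a fixed fraction of the tubes, $F$ is regular and any such estimate errs by at least $\gamma$.

Fix $\psi\in C_c^\infty((-\frac12,\frac12)^{n-1})$ with $\psi(\zeta)=\zeta_1$ for $|\zeta|_\infty\le\frac14$. Below, $a>0$ is a small constant.

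### 6.2 Arbitrary sampling schemes

**Theorem 6.1.** *Let Assumptions 1 and 2 hold, and let $s>3$. Suppose that the learner chooses $(m+1)N$ states sequentially and observes at each one the exact values and all existing derivatives of $f$ and $g$. Then the minimax risk is at least $cN^{-(2s-1)/n}$. If the states are chosen without randomization, it is at least $cN^{-2(s-1)/n}$.*

*Proof.* Tile $[r,2r]\times[-r,r]^{n-1}$ by cells of side $w\asymp N^{-1/n}$ with centers $(\xi^i,\zeta^j)$, so that there are at least $4(m+1)N$ cells. Take $\chi\in C_c^\infty(-\frac12,\frac12)$ with integral one, and put
$$F=aw^s\sum_{i,j}\omega_{ij}\,\chi\Big(\frac{\xi-\xi^i}w\Big)\psi\Big(\frac{\zeta-\zeta^j}w\Big),\qquad|\omega_{ij}|\le1.$$
For $\gamma\ge cw^{s-1/2}$, this family is regular with slopes $\theta_j=aw^s\sum_i\omega_{ij}$. Each observation reveals at most one coefficient. Hence, in at least half of the tubes, at least half of the cells remain unobserved.

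Take independent random signs $\omega_{ij}$, and reveal to the learner the signs of the observed cells. The other signs remain independent and uniform. In each of the tubes just described, their sum exceeds $cw^{-1/2}$ with probability at least $\frac14$, and is below $-cw^{-1/2}$ with the same probability. Lemma 6.2 applies with $\gamma=cw^{s-1/2}$.

For a deterministic scheme, put $\omega_{ij}=0$ on the cells observed when the plant is $\Sigma_0$. Give all other cells one common random sign. The data do not depend on this sign, and Lemma 6.2 applies with $\gamma=cw^{s-1}$. ∎

### 6.3 Independent exact samples

**Theorem 6.2 (Lower bound).** *Under the hypotheses of Theorem 2.1, $R_N(d)\ge N^{-\beta-\delta}$ for every $\delta>0$ and all large $N$.*

*Proof.* If $n=d=2$, then $\beta=(2s-1)/n$ and Theorem 6.1 applies. In all other cases $\kappa=2s+n-1-\nu>2s-2$, with $\nu$ as in Theorem 5.1. Fix a small $\delta>0$ and put
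$$h=N^{-1/n-\delta},\qquad w\asymp h^{1+1/\kappa},\qquad\lambda=w/h,\qquad\gamma=aw^{s-1}.$$
Since $\kappa>2s-2$, we have $h^{s-1/2}=o(\gamma)$.

1. *The prior.* Take $\chi\in C_c^\infty(r,2r)$ with integral one and independent random signs $\omega_j$. Set
$$F=\sum_j\omega_jS_j+\chi_1Z,\qquad S_j=aw^s\chi(\xi)\,\psi\Big(\frac{\zeta-\zeta^j}w\Big).$$
Here $\chi_1$ is a fixed smooth cutoff, supported inside the half $\xi>0$ of the box and equal to one near $[r,2r]\times[-r,r]^{n-1}$. The field $Z$ is
$$Z=\frac{h^{s+n/2}}L\sum_{l\in\mathbb Z^n}(1+h|l|)^{-k}\,Z_l\,e_l .$$
The $Z_l$ are independent standard Gaussians, $k>s+n+2$ is an integer, and $e_l$ is the real orthonormal Fourier basis (cosine plus sine) of the box.

Summing the series shows that $D^j(\chi_1Z)$ has standard deviation at most $Ch^{s-j}/L$ for $j\le\lceil s\rceil+1$. Integrating $\chi_1e_l$ in $\xi$ gains a factor $C/(1+|l_1|)$, where $l_1$ is the frequency in $\xi$. So on $\xi<0$, the derivative $D^j\mathcal R(\chi_1Z)$ has standard deviation at most $Ch^{s+1/2-j}/L$ for $j=1,2$.

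By Dudley's bound, taking suprema costs a factor $C\sqrt L$. With probability tending to one, therefore,
$$\|\chi_1Z\|_{C^j}=o(h^{s-j})\quad(j\le\lceil s\rceil),\qquad\sup_{\xi<0}|\nabla\mathcal R(\chi_1Z)|\le h^{s-1/2}.$$
Interpolation of norms gives $\|\chi_1Z\|_{C^s}=o(1)$. Also $h^{s-1}=o(w)$ and $h^{2s-3}=o(\gamma)$. On this event $F$ is regular with slopes $\theta_j=\omega_j\gamma$.

2. *Hiding one sign.* Fix $j$. The observations depend on $F$ only through its values and its derivatives in the sampled directions. Join two sample states if their distance is less than $4h$, and call the connected components *clusters*. Choose an integer $M_0>1/(n\delta)$. The probability that some cluster has more than $M_0$ points is at most $CN(Nh^n)^{M_0}=o(1)$. We work on the complementary event.

The function $x\mapsto w^{-s}S_j(hx)$ is tame at scale $\lambda$. For each cluster $\mathcal C$ meeting $\operatorname{supp}S_j$, let $\Lambda(\mathcal C)$ be the constant of Section 5 for the nodes $\mathcal C/h$. Take a polynomial with the same data as $2S_j$ on $\mathcal C$ and with rescaled norm at most $2w^s\Lambda(\mathcal C)$. Multiply it by a cutoff at scale $h$ that equals one near $\mathcal C$ and is supported within distance $h$ of $\mathcal C$.

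These products have disjoint supports. Their sum $I$ has the same data as $2S_j$ at every sample state, and $\chi_1I=I$ for large $N$. Its norm in the Cameron–Martin space $\mathcal H$ of $Z$ satisfies
$$\|I\|_{\mathcal H}^2\le CL^2h^{-2s-n}\sum_{i\le k}h^{2i}\|D^iI\|_{L^2}^2\le CL^2\lambda^{2s}\sum_{\mathcal C}\Lambda(\mathcal C)^2 .$$

3. *The mean size of the shift.* Bound the last sum by a sum over sample states in $\operatorname{supp}S_j$, and over all ways to complete such a state to a set of at most $M_0$ sample states of diameter at most $4M_0h$. The support has volume $O(w^{n-1})$. After rescaling, each additional state brings a factor $Nh^n\le1$. Theorem 5.1 and $\lambda^\kappa\asymp h$ give, for every $\delta'>0$,
$$\mathbb E\|I\|_{\mathcal H}^2\le CL^2\lambda^{2s}\,Nw^{n-1}\,\lambda^{-\nu-\delta'}=CL^2\,Nh^n\,h^{-1}\lambda^{\kappa-\delta'}\le CL^2N^{-n\delta}\lambda^{-\delta'}.$$
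This tends to zero when $\delta'$ is small.

4. *Conclusion.* Condition on the sample states, the directions and all signs other than $\omega_j$. The pair $(\omega_j,Z)=(1,Z)$ produces the same observations as $(-1,Z+I)$. By the Cameron–Martin theorem and Pinsker's inequality, the laws of $Z$ and $Z+I$ are within $\frac12\|I\|_{\mathcal H}$ in total variation.

Hence every estimate of $\theta_j$ errs by at least $\gamma$ with probability at least $\frac12-o(1)$, uniformly in $j$. Lemma 6.2 gives
$$R_N(d)\ge c\gamma^2\ge cN^{-\beta(1+n\delta)}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### 6.4 Noisy tangent data

**Theorem 6.3.** *Let Assumptions 1 and 2 hold, and let $s>3$ and $1\le d\le n$. Add independent $N(0,\sigma^2)$ errors, with $\sigma>0$ fixed, to every observed value and derivative in (2.1). Put $\beta'=2(s-1)/(2s+n-3)$. Then for large $N$ the minimax risk lies between $cN^{-\beta'}$ and $CL^{\beta'+2}N^{-\beta'}$.*

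*Proof.* For the upper bound, run the algorithm with zero pilot, with $k=1$ at all scales $\lambda<1$, and with $w\asymp(L/N)^{1/(2s+n-3)}$. The residuals are sub-Gaussian with scale $C\lambda^k$, so Lemma 4.1 holds with $a_\lambda=\lambda^k$. Then
$$\varepsilon_\lambda=\sqrt{b_\lambda}\asymp w^{s-1}(w/\lambda)^{(n-1)/2},$$
which gives (4.4) with $\varepsilon=w^{s-1}$. Steps 2–4 of the proof of Theorem 4.1 are unchanged.

For the lower bound, use the prior of Theorem 6.2 with $Z=0$ and $w\asymp N^{-1/(2s+n-3)}$. Flipping one sign gives Kullback–Leibler divergence at most
$$CNa^2w^{2s-2}w^{n-1}/\sigma^2\le Ca^2/\sigma^2 .$$
For small $a$, Pinsker's inequality and Lemma 6.2 apply with $\gamma=aw^{s-1}$. ∎

## 7 Conclusion

For exact independent samples and $s>3$, we have found the local minimax exponent of the mean optimality gap in every dimension $n\ge2$ and for every number of tangent directions. The augmentation of [1] improves this exponent, although it does not improve the exponent of uniform identification. One Jacobian–vector product per state attains the exponent of the full Jacobian when $n\ge4$. In dimensions two and three, close pairs of full Jacobians give a further gain. For example, when $n=2$ and $s=4$, deterministic sampling has exponent at most $3$, while $d=0,1,2$ give $10/3$, $24/7$ and $7/2$.

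These results concern sample complexity. They use evaluations of the vector fields, and they assume that the optimal control problem of the model is solved exactly. We have not treated finite-time snapshots, computational cost, or smoothness $s\le3$. The subpolynomial factor in Theorem 2.1 also remains undetermined.

## Appendix: Proof of Lemma 3.1

1. On $\bar\Omega$ we have $\big|\frac d{dt}|x|^2\big|\le C\ell(x,u)$. Hence a trajectory of finite cost tends to $0$ and satisfies
$$|x(t)|^2\le C\int_t^\infty\ell\,dr.\tag{A.1}$$
For small $\eta$, the feedback $u=Kx$ gives $V_\Sigma\le C|x|^2$ on a fixed ball. Thus $V_\Sigma\asymp|x|^2$ on every sublevel set, uniformly in $\Sigma\in\mathcal N$.

2. Weak compactness of controls in $L^2$ gives an optimal control whenever the value is finite. It also gives $\liminf V_{\Sigma_j}(x_j)\ge V_0(x)$ if $\Sigma_j\to\Sigma_0$ in $C^2$ and $x_j\to x$.

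If $V_0(x)<\inf_{\partial\Omega}V_0$, then an optimal trajectory of $\Sigma_0$ from $x$ avoids $\partial\Omega$. Applying its control to $\Sigma_j$ for a long time, followed by $u=Kx$, shows that $\limsup V_{\Sigma_j}(x_j)\le V_0(x)$.

Choose $c_0<c_1<\inf_{\partial\Omega}V_0$. By compactness, for small $\eta$ and $\rho$ we have $V_\Sigma<c_1$ on $\mathcal K_\rho$, and $V_\Sigma>c_1$ within distance $2\rho$ of $\partial\Omega$. Optimal trajectories from $\mathcal K_\rho$ therefore keep this distance from the boundary.

3. Along such a trajectory, $\frac d{dt}V_\Sigma=-\ell\le-cV_\Sigma$. This gives exponential decay of the state and of the remaining cost. Hence $\int_t^\infty(|x|+|u|)\,dr\le C|x(t)|$.

4. Vary an optimal pair $(x,u)$ by applying the control $u+\theta v+K(x_\theta-x)$, where $v$ is bounded with compact support and $x_\theta$ is the varied state. The linearized system has the matrix
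$$Df+(Dg)u+gK=A+BK+O(\eta+|x|+|u|).$$
By step 3, its transition matrix $\mathcal T(r,t)$ decays exponentially, with uniform constants. The variation is thus admissible for small $\theta$. The derivative of its cost at $\theta=0$ is $\int_0^\infty(u+g^\top p)\cdot v\,dt$, where
$$p(t)=\int_t^\infty\mathcal T(r,t)^\top\big(\nabla q(x(r))+K^\top u(r)\big)\,dr .$$
Optimality gives $u=-g^\top p$, and differentiation then gives $\dot p=-\partial_xH$. By step 3, $|p|\le C|x|$.

5. The Hamiltonian is constant along this characteristic and tends to zero, so it vanishes. Hence
$$p\cdot\partial_pH=-q-\tfrac12|g^\top p|^2\le-c|x|^2,$$
and $|\partial_pH|\ge c|x|$. Finally, $|\partial_pH-\partial_pH_0|\le C\eta|x|$ along the characteristic. Decreasing $\rho$ and $\eta$ gives $z(t)\in\mathcal Z_{2\rho}$. ∎
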